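# Matrix-Free Crossover to a Vertex of a Nearby Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized algorithm is given that moves a feasible point $x$ of a linear program with $m\times n$ constraint matrix $A$ to a vertex of a program with a slightly different right-hand side. The algorithm solves no linear system. For a tolerance $\epsilon$ it uses $O(\epsilon^{-1}\log^4(m+n))$ products with $A$, $|A|$ and their transposes. For fixed $\epsilon$, its work in exact real arithmetic is therefore nearly linear in the size of the input. With high probability the output is a vertex, and it is optimal for the new program if $x$ was optimal for the old one. The $i$th right-hand side changes by at most $\epsilon(|A|x)_i$ in expectation, and this bound holds with certainty if the entries of row $i$ have one sign. Nothing is assumed about rank, degeneracy or conditioning. We also show that the factor $\epsilon^{-1}$ is necessary for methods that pass information only along the nonzeros of $A$.

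## 1 Introduction

This paper concerns the last step of the interior proximal point algorithm of [Setiono, 1990], in which an interior solution is turned into a basic one. This step is now called crossover. We show that, if a small change in the right-hand side is allowed, a vertex can be reached by matrix-vector products alone, and that the number of products does not depend on the entries of the matrix.

The problem is

$$\min_x\ \langle c,x\rangle\quad\text{subject to}\quad x\in S(b):=\{x\mid Ax=b,\ 0\le x\le h\}\tag{1}$$

where $A$ is $m$ by $n$ and $0<h_j\le\infty$. The standard form is the case $h=\infty$. Let $\mathcal B(x):=\{j\mid 0<x_j<h_j\}$. A point $x\in S(b)$ is a vertex exactly when the columns of $A$ indexed by $\mathcal B(x)$ are linearly independent.

Following [Gay, 1989], Setiono repeats the update

$$x:=DA^t(ADA^t)^{-1}b\tag{2}$$

a few times, with $D$ essentially equal to $\mathrm{diag}(x)^2$. This reuses the one operation for which his solver was built. It does not guarantee a vertex, since the analytic center of a polytope is a fixed point of (2).

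The standard methods that do guarantee a vertex make up to $n$ successive pivots [Megiddo, 1991], [Bixby & Saltzman, 1994], [Andersen & Ye, 1996]. Fast matrix multiplication reduces their cost [Beling & Megiddo, 1998]. Another approach solves a second linear program with a randomly perturbed cost [Mehrotra, 1991], [Ge et al, 2021]. In practice crossover can take longer than the optimization itself [Ge et al, 2021], and it parallelizes poorly [Rothberg, 2026].

The difficulty is greatest for the proximal methods now used on very large problems, which only multiply by $A$ and $A^t$ [Applegate et al, 2021]. The closest work to ours is [Liu & Lu, 2024], where pivots are replaced by calls to such a method and to a least squares solver. We know of no bound on its number of products that is independent of the conditioning of $A$.

Sparse approximate solutions can be found in nearly linear time by sampling, by approximate Carathéodory algorithms [Mirrokni et al, 2017] and by discrepancy methods [Jambulapati et al, 2024]. Their support bounds grow as the tolerance decreases, and the selected columns need not be independent. For a nonnegative matrix, for example, sampling needs $O(\epsilon^{-2}m\log m)$ columns to give relative error $\epsilon$ in every row.

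Our main result is Theorem 7. Given $x\in S(b)$ and $\epsilon\in(0,1]$, we compute a point $\hat x$ in

$$O\big(\epsilon^{-1}(\mathrm{nnz}(A)+m+n)\log^4(m+n)\big)\tag{3}$$

real operations. With high probability $\hat x$ is a vertex of $S(\hat b)$, where $\hat b:=A\hat x$. In particular, at most $\mathrm{rank}(A)$ of its components then lie strictly between their bounds. Moreover

$$\mathbb E\,\hat x=x,\qquad \mathbb E\,|\hat b-b|\le\epsilon|A|x,\tag{4}$$

and $|\hat b_i-b_i|\le\epsilon|b_i|$ always holds for a row whose entries have one sign. To our knowledge, no earlier method reaches independent columns of a general matrix in nearly linear time, even for a fixed tolerance.

The method treats the variables as particles in a box. A random force pushes them, the equations exert a restoring force, and a particle that reaches a wall stays there. The restoring force lies in the row space. Momentum therefore grows steadily along any null vector supported on the particles that remain free. On the other hand, momentum is bounded by the work done on the system, and the box limits that work. Comparing these two facts shows that at least half of the null space is likely to disappear, although no null vector is ever computed.

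Several ingredients come from earlier work.

- Fixing variables at the walls is the device of [Beck & Fiala, 1981] and [Lovett & Meka, 2015].
- Repeatedly deleting or doubling weights is standard in discrepancy-based sparsification [Reis & Rothvoss, 2022].
- Letting row weights determine a metric on the columns is the idea behind area convexity [Sherman, 2017].
- Our kinetic energy is of the relativistic type used in [Maddison et al, 2018].
- The time step is the extragradient step of [Korpelevich, 1976], an explicit approximation to a proximal point step.

We call the method **Matrix-Free Crossover (MFC)**. Section 2 states it and Section 3 analyzes it. Section 4 gives applications, Section 5 proves the lower bound, and Section 6 summarizes the results and their limits.

## 2 Statement of the algorithm

Absolute values, inequalities and hyperbolic functions act componentwise, and $e$ is the vector of ones. Arithmetic is exact. A square root, an exponential or a uniform random number counts as one operation. Put

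$$N:=m+n,\qquad L:=\lceil\log_2 4N\rceil,\qquad \theta:=1/\lceil 48L^2/\epsilon\rceil .$$

Let $G$ be an $m$ by $n$ matrix in which every row has 1-norm zero or one. For $a\in\mathbb R^n$ and $r\in\mathbb R^m$ define

$$w(r):=e+|G|^t\cosh r,\qquad E_j:=\sqrt{a_j^2+w_j(r)^2},\qquad H(a,r):=\sum_{j=1}^nE_j.\tag{5}$$

We regard $a$ as the momentum, $r$ as a scaled residual and $H$ as the energy. The gradient $\nabla H=(u,y)$ is given by

$$u_j=\frac{a_j}{E_j},\qquad y_i=\sinh(r_i)\sum_{j=1}^n|G_{ij}|\frac{w_j(r)}{E_j},$$

and hence

$$|u_j|<1,\qquad |y_i|\le\cosh r_i.\tag{6}$$

For a set $F$ of free indices, let $P$ be the diagonal matrix with $P_{jj}=1$ for $j\in F$ and $P_{jj}=0$ otherwise. Define the skew-symmetric map

$$J(u,y):=(-PG^ty,\ GPu).$$

**Procedure PUSH$(G,\mathcal B)$:**

- Initialization

  Draw $g$ uniformly from $[-1,1]^n$. Set $F:=\mathcal B$, $p:=g$, $v:=0$, $a:=0$ and $r:=0$.

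- Iterations

  Perform $3L$ stages. In each stage, repeat steps 1 and 2 below $24/\theta$ times.

  1. With $\zeta:=(a,r)$ and $f:=(\theta Pp,0)$, compute

  $$\tilde\zeta:=\zeta+\tfrac14\big(J\nabla H(\zeta)+f\big),\qquad \zeta^+:=\zeta+\tfrac14\big(J\nabla H(\tilde\zeta)+f\big),\qquad v^+:=v+\tfrac\theta4P\tilde u,\tag{7}$$

  where $(\tilde u,\tilde y):=\nabla H(\tilde\zeta)$. Set $(a,r):=\zeta^+$ and $v:=v^+$.

  2. For each $j\in F$ with $|v_j|\ge1-\theta/4$, remove $j$ from $F$ and set $a_j:=0$.

  At the end of each stage, set $p:=a$ and then $a:=0$.

- Termination

  Return $\bar v$, where $\bar v_j:=\mathrm{sign}(v_j)$ for $j\in\mathcal B\setminus F$ and $\bar v_j:=v_j$ otherwise.

**Algorithm MFC:**

- Initialization

  Set $x^0:=x$, the given point of $S(b)$.

- Iterations

  For $k=0,1,\dots,6L-1$:

  1. Let $d_j:=\min\{x^k_j,\ h_j-x^k_j\}$, $D:=\mathrm{diag}(d)$ and $\alpha:=|A|d$.
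  2. Let $G_{ij}:=A_{ij}d_j/\alpha_i$ if $\alpha_i>0$, and $G_{ij}:=0$ otherwise.
  3. Compute $\bar v:=\mathrm{PUSH}(G,\mathcal B(x^k))$.
  4. Draw an independent uniform sign $\xi\in\{-1,1\}$ and update

  $$x^{k+1}:=x^k+\xi D\bar v.\tag{8}$$

- Termination

  Return $\hat x:=x^{6L}$.

## 3 Convergence of MFC

The first three lemmas control the residual. For the first two, fix a state $\zeta=(a,r)$ and put $\gamma:=\cosh r$ and $w:=w(r)$. Define a norm and its dual by

$$\|(\phi,\psi)\|^2:=\sum_j\frac{\phi_j^2}{w_j}+\sum_i\gamma_i\psi_i^2,\qquad \|(u,y)\|_*^2:=\sum_jw_ju_j^2+\sum_i\frac{y_i^2}{\gamma_i},$$

and let $\Omega:=\{(a',r')\mid \|r'-r\|_\infty\le\ln2\}$.

**Lemma 1** *The function $H$ is convex, and $\|Jq\|\le\|q\|_*$ for every $q$. For $\zeta',\zeta''\in\Omega$,*

$$H(\zeta'')\le H(\zeta')+\langle\nabla H(\zeta'),\zeta''-\zeta'\rangle+2\|\zeta''-\zeta'\|^2.\tag{9}$$

**Proof**
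Each function $w_j(\cdot)$ is positive and convex. The function $\sqrt{s^2+\omega^2}$ is convex in $(s,\omega)$ and nondecreasing in $\omega\ge0$. Hence $H$ is convex.

For arbitrary $u$ and $y$, the Cauchy–Schwarz inequality gives

$$(G^ty)_j^2\le w_j\sum_i|G_{ij}|\frac{y_i^2}{\gamma_i},\qquad (GPu)_i^2\le\sum_j|G_{ij}|u_j^2.$$

Divide the first inequality by $w_j$, multiply the second by $\gamma_i$, and sum over $j$ and $i$. This yields $\|J(u,y)\|^2\le\|(u,y)\|_*^2$.

Now take $(a',r')\in\Omega$ and put $w':=w(r')$. Then $\gamma/2\le\cosh r'\le2\gamma$, and so $w'\ge w/2$. Let dots denote derivatives at $(a',r')$ in a direction $(\phi,\psi)$. We have

$$\dot w_j=\sum_i|G_{ij}|\sinh(r_i')\psi_i,\qquad \ddot w_j=\sum_i|G_{ij}|\cosh(r_i')\psi_i^2,$$

and $\dot w_j^2\le w_j'\ddot w_j$ by Cauchy–Schwarz. Since $E_j\ge w_j'$ at this point,

$$\ddot E_j=\frac{\phi_j^2+\dot w_j^2+w_j'\ddot w_j-\dot E_j^2}{E_j}\le\frac{\phi_j^2}{w_j'}+2\ddot w_j.$$

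Summing over $j$ gives $\ddot H\le4\|(\phi,\psi)\|^2$. The set $\Omega$ is convex, so (9) follows from Taylor's theorem. □

The next lemma says that the energy rises by no more than the work done by the force $p$.

**Lemma 2** *The step (7) satisfies*

$$H(\zeta^+)\le H(\zeta)+\langle p,v^+-v\rangle.$$

**Proof**
Write $(u,y):=\nabla H(\zeta)$ and $q:=\nabla H(\tilde\zeta)-\nabla H(\zeta)$. Define $\zeta^\circ=(a^\circ,r^\circ)$ by

$$a_j^\circ:=a_j+\frac{w_j(\tilde u_j-u_j)}4,\qquad r_i^\circ:=r_i+\frac{\tilde y_i-y_i}{4\gamma_i}.$$

Then $\langle q,\zeta^\circ-\zeta\rangle=\frac14\|q\|_*^2$ and $\|\zeta^\circ-\zeta\|^2=\frac1{16}\|q\|_*^2$.

By (6), the $r$-components of $\tilde\zeta$ and $\zeta^+$ differ from those of $\zeta$ by at most $1/4$. Using (6) again,

$$|r_i^\circ-r_i|\le(e^{1/4}+1)/4<\ln2.$$

Thus $\tilde\zeta$, $\zeta^+$ and $\zeta^\circ$ all lie in $\Omega$. Convexity at $\tilde\zeta$ and (9) at $\zeta$ give

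$$H(\tilde\zeta)+\langle\nabla H(\tilde\zeta),\zeta^\circ-\tilde\zeta\rangle\le H(\zeta^\circ)\le H(\zeta)+\langle\nabla H(\zeta),\zeta^\circ-\zeta\rangle+\tfrac18\|q\|_*^2.$$

Rearranging,

$$H(\tilde\zeta)\le H(\zeta)+\langle\nabla H(\tilde\zeta),\tilde\zeta-\zeta\rangle-\tfrac18\|q\|_*^2.\tag{10}$$

Since $\zeta^+-\tilde\zeta=\frac14Jq$, Lemma 1 also gives

$$H(\zeta^+)\le H(\tilde\zeta)+\langle\nabla H(\tilde\zeta),\zeta^+-\tilde\zeta\rangle+\tfrac18\|q\|_*^2.\tag{11}$$

Add (10) and (11) and use the skew-symmetry of $J$:

$$H(\zeta^+)-H(\zeta)\le\langle\nabla H(\tilde\zeta),\zeta^+-\zeta\rangle=\tfrac14\langle\tilde u,\theta Pp\rangle=\langle p,v^+-v\rangle.\qquad\square$$

**Lemma 3** *After $s$ stages of PUSH,*

$$H(a,r)\le3^sN\qquad\text{and}\qquad\|p\|_1\le3^sN.\tag{12}$$

*The output satisfies $\|\bar v\|_\infty\le1$ and $\|G\bar v\|_\infty\le4L\theta$.*

**Proof**
A component $v_j$ moves only while $|v_j|<1-\theta/4$, and one step changes it by less than $\theta/4$. Hence $\|v\|_\infty\le1$ throughout. It follows that $\|\bar v\|_\infty\le 1$ and $\|\bar v-v\|_\infty\le\theta/4$ at termination.

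Initially $H\le n+m$ and $\|p\|_1\le n$, so (12) holds for $s=0$. Suppose it holds for $s$. During the next stage $p$ is constant, and setting components of $a$ to zero cannot increase $H$. Summing Lemma 2 over the stage therefore gives

$$H\le3^sN+2\|p\|_1\le3^{s+1}N$$

after its last step. The new force is the current $a$, and $\|a\|_1\le H$ by (5). This proves (12).

By (7), the identity $Gv=\theta r$ is preserved at every step. If row $i$ of $G$ is nonzero, then $\cosh r_i\le\sum_jw_j(r)\le H$. At termination we thus have

$$|r_i|\le\ln(2N\cdot3^{3L})\le(L-1)\ln2+3L\ln3\le4L-\tfrac14.$$

For a zero row, $r_i=0$. Hence $\|G\bar v\|_\infty\le\theta\|r\|_\infty+\theta/4\le4L\theta$. □

We turn to linear independence. Consider one iteration of MFC and write $\mathcal B:=\mathcal B(x^k)$. For $I\subseteq\mathcal B$, let $A_I$ be the submatrix formed by the columns in $I$, and define

$$\nu(I):=|I|-\mathrm{rank}(A_I),\qquad K(I):=\{z\mid Gz=0,\ z_j=0\text{ for }j\notin I\}.$$

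We have $d_j>0$ on $\mathcal B$, and a row of $A$ with $\alpha_i=0$ vanishes on $\mathcal B$. Therefore $\dim K(I)=\nu(I)$.

**Lemma 4** *Let $F$ be the free set when PUSH terminates, and let $\eta:=1/(64N^2)$. Then*

$$|\langle z,g\rangle|\le\eta\|z\|_\infty\qquad\text{for all }z\in K(F).\tag{13}$$

**Proof**
Let $z\in K(F)$. The free set only shrinks, so $Pz=z$ at every step. Since $Gz=0$, the step (7) changes $\langle z,a\rangle$ by

$$\tfrac14\langle z,-PG^t\tilde y+\theta Pp\rangle=\tfrac\theta4\langle z,p\rangle.$$

Step 2 of PUSH alters $a$ only in components where $z$ is zero. A stage starts with $a=0$ and has $24/\theta$ steps, so it ends with $\langle z,a\rangle=6\langle z,p\rangle$.

Each stage therefore multiplies $\langle z,p\rangle$ by 6. Applying (12) to the final force gives

$$6^{3L}|\langle z,g\rangle|\le3^{3L}N\|z\|_\infty.$$

The claim follows because $2^{3L}\ge64N^3$. □

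The set $F$ depends on $g$, so (13) must be tested on every subspace that could occur. There may be $2^n$ possible free sets. The number of different subspaces, however, is controlled by the current nullity.

**Lemma 5** *Given $x^k$, the final free set satisfies $\mathbb E\,\nu(F)\le\frac9{16}\nu(\mathcal B)$.*

**Proof**
Put $\nu:=\nu(\mathcal B)$. Since $\nu(F)\le\nu$, we may assume $\nu\ge1$.

Each $K(I)$ is obtained from the $\nu$-dimensional space $K(\mathcal B)$ by imposing equations $z_j=0$, and at most $\nu$ of these equations suffice. Hence there are at most $(n+1)^\nu\le N^\nu$ distinct subspaces $K(I)$. This family does not depend on $g$.

Fix a member of the family with dimension $l\ge1$, and let the columns of $Z$ be a basis for it. Choose a set $Q$ of $l$ rows whose square submatrix has the largest absolute determinant. Multiply $Z$ on the right by the inverse of that submatrix. The rows in $Q$ now form the identity, and by Cramer's rule every entry of $Z$ has absolute value at most one.

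Condition on the components of $g$ outside $Q$. The $l$ components of $Z^tg$ are then independent, and each is uniform on an interval of length 2. So the inequality in (13) holds throughout this subspace with probability at most $\eta^l$.

By Lemma 4 and the union bound,

$$\Pr\{\nu(F)\ge\nu/2\}\le N^\nu\eta^{\nu/2}=8^{-\nu}\le\tfrac18.$$

Consequently $\mathbb E\,\nu(F)\le\frac\nu2+\frac18\cdot\frac\nu2=\frac9{16}\nu$. □

**Lemma 6** *Each iteration of MFC preserves $0\le x^k\le h$ and leaves the components outside $\mathcal B(x^k)$ unchanged. Moreover*

$$|A(x^{k+1}-x^k)|\le4L\theta\,|A|x^k,\tag{14}$$

$$\mathbb E[x^{k+1}\mid x^k]=x^k,\qquad \mathbb E[\nu(\mathcal B(x^{k+1}))\mid x^k]\le\tfrac{25}{32}\,\nu(\mathcal B(x^k)).\tag{15}$$

**Proof**
The first statement follows from $\|\bar v\|_\infty\le1$ and the definition of $d$. We have $(AD\bar v)_i=\alpha_i(G\bar v)_i$ and $\alpha\le|A|x^k$, so Lemma 3 gives (14). The first relation in (15) holds because $\xi$ has mean zero and is independent of $x^k$ and $\bar v$.

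Let $\mathcal B_\pm:=\mathcal B(x^k\pm D\bar v)$. If $j\in\mathcal B\setminus F$, then $|\bar v_j|=1$, so at least one of the two signs moves $x_j^k$ to a bound. Hence $\mathcal B_+\cap\mathcal B_-\subseteq F$.

The spaces $K(\mathcal B_+)$ and $K(\mathcal B_-)$ lie in $K(\mathcal B)$, and their intersection lies in $K(F)$. Therefore

$$\nu(\mathcal B_+)+\nu(\mathcal B_-)\le\nu(\mathcal B)+\nu(F).$$

Averaging over $\xi$ and applying Lemma 5 gives the factor $\frac12(1+\frac9{16})=\frac{25}{32}$. □

We can now prove the main result.

**Theorem 7** *Let $A$ be any real $m$ by $n$ matrix, let $x\in S(b)$ and let $\epsilon\in(0,1]$. Algorithm MFC uses $O(\epsilon^{-1}\log^4N)$ products of a vector with $A$, $A^t$, $|A|$ or $|A|^t$. It needs $O(N)$ further operations per product and $O(N)$ storage in addition to $A$. Its output $\hat x$ and the vector $\hat b:=A\hat x$ have the following properties.*

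*(a) The point $\hat x$ lies in $S(\hat b)$, agrees with $x$ outside $\mathcal B(x)$, and satisfies $\mathbb E\,\hat x=x$.*

*(b) With probability at least $1-1/(16N)$, the point $\hat x$ is a vertex of $S(\hat b)$.*

*(c) $\mathbb E\,|\hat b-b|\le\frac\epsilon2|A|x$.*

*(d) If the nonzero entries of row $i$ have one sign, then always $|\hat b_i-b_i|\le\epsilon|b_i|$. If $h$ is finite, then always $|\hat b-b|\le\frac\epsilon2|A|h$.*

*(e) If $x$ solves (1), then $\hat x$ minimizes the same objective over $S(\hat b)$.*

**Proof**
The step (7) is taken $6L\cdot3L\cdot24/\theta=O(L^4/\epsilon)$ times. Each step uses eight products with $G$, $|G|$ or their transposes. Since $G$ is a diagonal scaling of $A$, the operation count follows.

Part (a) follows from Lemma 6. For (b), note that $(25/32)^3<1/2$. Hence (15) gives

$$\Pr\{\nu(\mathcal B(\hat x))\ge1\}\le\mathbb E\,\nu(\mathcal B(\hat x))\le n2^{-2L}\le\frac1{16N}.$$

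Let $\bar x$ be the average of $x^0,\dots,x^{6L-1}$. Then $0\le\bar x\le h$ and $\mathbb E\,\bar x=x$. Summing (14) and using $24L^2\theta\le\epsilon/2$, we get

$$|Ax^k-b|\le\tfrac\epsilon2|A|\bar x\qquad\text{for }k=0,\dots,6L.\tag{16}$$

The case $k=6L$ proves (c) and the second statement of (d).

Averaging (16) over $k<6L$ gives $|A\bar x-b|\le\frac\epsilon2|A|\bar x$. If row $i$ has one sign, it follows that

$$(|A|\bar x)_i=|(A\bar x)_i|\le|b_i|+\tfrac\epsilon2(|A|\bar x)_i.$$

Thus $(|A|\bar x)_i\le2|b_i|$, and (16) proves the first statement of (d).

Finally, suppose $x$ solves (1). There is then a multiplier $\lambda$ such that $(c-A^t\lambda)_j$ is zero on $\mathcal B(x)$, nonnegative where $x_j=0$, and nonpositive where $x_j=h_j$. By (a), the same $\lambda$ satisfies the optimality conditions at $\hat x$ for $S(\hat b)$. This proves (e). □

**Remark 8** *Every operation between two products is componentwise. MFC therefore has parallel arithmetic depth $O(\epsilon^{-1}\log^5N)$, with total work (3).*

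## 4 Applications

We first treat the primal and the dual together. Consider the pair

$$\min\{\langle c,x\rangle\mid Ax-\sigma=b,\ x,\sigma\ge0\},\qquad \max\{\langle b,\lambda\rangle\mid \mu+A^t\lambda=c,\ \mu,\lambda\ge0\}.\tag{17}$$

**Corollary 9** *Let $(x,\sigma)$ and $(\mu,\lambda)$ be optimal for (17). Two runs of MFC produce optimal solutions $(\hat x,\hat\sigma)$ and $(\hat\mu,\hat\lambda)$ of (17) with data $(A,\hat b,\hat c)$, where*

$$\mathbb E\,|\hat b-b|\le\epsilon(|A|x+|b|),\qquad \mathbb E\,|\hat c-c|\le\epsilon(|A|^t\lambda+|c|).$$

*With probability at least $1-1/(8N)$, they are the primal and dual solutions of a common optimal basis.*

**Proof**
Apply Theorem 7 to the matrices $[A,\ -I]$ and $[I,\ A^t]$. Supports do not grow, so complementarity is preserved. The error bounds follow from part (c), because $\sigma\le|A|x+|b|$ and $\mu\le|A|^t\lambda+|c|$.

Suppose both outputs are vertices, and let $I_P$ and $I_D$ be their supports. These sets are disjoint. If the columns of $[A,\ -I]$ outside $I_D$ did not span $\mathbb R^m$, some nonzero vector $(A^t\pi,-\pi)$ would be supported in $I_D$. It would be a null vector of $[I,\ A^t]$, which is impossible at a dual vertex.

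The independent columns indexed by $I_P$ can therefore be extended to a basis disjoint from $I_D$. This basis has the two outputs as its basic solutions. □

The input need not solve the original program exactly. Any nonnegative complementary vectors $(x,\sigma)$ and $(\mu,\lambda)$ are optimal for the data $b':=Ax-\sigma$ and $c':=\mu+A^t\lambda$. The errors in Corollary 9, applied to these data, are then added to the residuals left by the solver.

For packing programs, feasibility for the original data can be restored by scaling.

**Corollary 10** *Let $A,b,c\ge0$, and suppose $z^*:=\max\{\langle c,x\rangle\mid Ax\le b,\ x\ge0\}$ is finite. Given a feasible $x$ with $\langle c,x\rangle\ge(1-\epsilon)z^*$, one run of MFC followed by scaling gives a feasible point. With probability at least $\frac12-\frac1{16N}$, this point has value at least $(1-4\epsilon)z^*$ and is supported on linearly independent columns of $A$.*

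**Proof**
Run MFC with right-hand side $Ax$ and $h=\infty$. By Theorem 7(d), the point $\hat x/(1+\epsilon)$ is feasible. Hence $(1+\epsilon)z^*-\langle c,\hat x\rangle$ is nonnegative, and its mean is at most $2\epsilon z^*$. By Markov's inequality it is at most $4\epsilon z^*$ with probability at least $1/2$. Now use $(1-3\epsilon)/(1+\epsilon)\ge1-4\epsilon$ and Theorem 7(b). □

The starting point can be computed by the packing algorithm of [Allen-Zhu & Orecchia, 2019], whose work is $\mathrm{nnz}(A)/\epsilon$ up to logarithmic factors. Requiring independent columns thus adds only logarithmic factors to that bound.

Vertices are also what iterated rounding needs. The argument of [Beck & Fiala, 1981] gives the following.

**Corollary 11** *Let $A\ge0$ have column sums at most $\Delta>0$, and let $x\in[0,1]^n$. With $O(\epsilon^{-1}\log^6N)$ products one can compute a point $x'\in[0,1]^n$ such that*

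$$\mathbb E\,x'=x,\qquad |Ax'-Ax|\le\epsilon Ax+2\Delta e.$$

*With probability at least $1-L/(16N)$, this point lies in $\{0,1\}^n$.*

**Proof**
Perform $L$ rounds. In each round, first replace by zero every row whose sum over the currently fractional columns is at most $2\Delta$. Then run MFC from the current point with $h=e$ and tolerance $\epsilon/(2L)$.

If $l\ge1$ components are fractional, fewer than $l/2$ nonzero rows remain. A successful run therefore leaves fewer than $l/2$ fractional components. After $L$ successful runs there are none.

While row $i$ is retained, its value changes in total by at most

$$\big((1+\epsilon/(2L))^L-1\big)(Ax)_i\le\epsilon(Ax)_i,$$

by Theorem 7(d). After it is dropped, its value can change by at most $2\Delta$. Every run preserves the mean. □

## 5 A lower bound

Associate a processor with each row and each column of $A$, and join row $i$ to column $j$ when $A_{ij}\ne0$. A processor initially knows its index, the nonzeros in its row or column, and its own components of $b$, $x$ and $h$. It also knows $m$, $n$, $\epsilon$ and a shared random string. In one round, neighbors may exchange arbitrary messages. At the end, column $j$ outputs $\hat x_j$.

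We call such a method *local*. Each matrix-vector product takes one round, so MFC is local and takes $O(\epsilon^{-1}\log^4N)$ rounds. This is optimal among local methods up to the logarithmic factor.

**Proposition 12** *Let $0<\epsilon\le1/4$ and $h=\infty$. Suppose that a local method runs for $R$ rounds. Suppose also that, for every 0–1 matrix $A$ and every $x\in S(b)$, it returns with probability greater than $2/3$ a vertex of some $S(\hat b)$ with $|\hat b-b|\le\epsilon b$. Then $R\ge2\lfloor1/(4\epsilon)\rfloor$.*

**Proof**
Let $l:=\lfloor1/(4\epsilon)\rfloor$, $n:=2l$ and $x:=e$. Consider three instances. The first has the equations

$$x_j+x_{j+1}=2,\qquad j=1,\dots,n-1,$$

and one zero row. In the second, the zero row is replaced by $x_1=1$. In the third, it is replaced by $x_n=1$.

A correct output for the second instance satisfies $|\hat x_j-1|\le(2j-1)\epsilon<1$ for every $j$, so it has no zero component. By symmetry, the same holds for the third instance. The first matrix has rank $n-1$, so a correct output for it must have a zero component.

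Suppose $R<2l$. A column $j>l$ is at distance at least $2l$ from column 1. For each random string, it therefore gives the same output in the first and second instances. Hence, in the first instance, some column $j>l$ outputs zero with probability less than $1/3$. Comparison with the third instance gives the same bound for the columns $j\le l$.

The method thus succeeds on the first instance with probability less than $2/3$, which is a contradiction. □

## 6 Summary

We have shown that a feasible point of a linear program can be moved, with high probability, to a vertex of a nearby program by $O(\epsilon^{-1}\log^4(m+n))$ matrix-vector products. Optimality is preserved and the output is unbiased. The bound holds for every matrix, and its dependence on $\epsilon$ cannot be improved by a local method.

The result has the following limits.

- The vertex belongs to a program with a perturbed right-hand side. For a row with entries of both signs, the error bound in terms of $(|A|x)_i$ holds in expectation.
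- The algorithm does not certify that the selected columns are independent, and we do not bound their condition number.
- Corollary 9 computes the primal and dual vertices. When both are degenerate, listing a full basis requires a further elimination, which is not included in (3).
- The analysis assumes exact arithmetic and the constants are large. We report no computational tests.
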